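# Rate-Optimal Zeroth-Order Optimization and Oracle-Variance Inference Are Compatible Only at Smoothness Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm with $T$ noisy evaluations of a strongly convex function may be asked both to locate the minimizer and to estimate the minimum. At smoothness $\beta$, the benchmark for the first task is the rate $T^{-(\beta-1)/(2\beta)}$. The benchmark for the second is a central limit theorem (CLT) with the variance of an oracle that knows the minimizer. We ask whether one algorithm can meet both. For every $\beta>2$ it cannot, and we determine the trade-off up to constants among algorithms with a uniformly valid CLT. For twice continuously differentiable objectives, we construct an algorithm that meets both. If the gradient is only Lipschitz, no algorithm guarantees a limit law at the scale $T^{-1/2}$, or an asymptotically exact confidence interval of that length.

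## 1. Introduction

We study simulation optimization when two outputs are required from one budget of $T$ noisy function evaluations. The first is a recommendation for the minimizer $\theta^*$ of an objective $\mu$. The second is an estimate of $\mu(\theta^*)$ that obeys a CLT with vanishing bias. Wu et al. (2022) formulated these dual tasks with A/B tests in mind, where a treatment parameter is tuned and the tuned treatment is then compared with a threshold.

Each task has its own benchmark. With three continuous derivatives, the best rate for the minimizer is $T^{-1/3}$. The best asymptotic variance for the value is the noise variance $\sigma^2(\theta^*)$, which an oracle obtains by sampling only at $\theta^*$.

The four-point algorithm of Wu et al. narrowly misses both. Its rate is $T^{-1/3+\varepsilon}$, and its variance exceeds the oracle's by the factor $(k^2+1)^2/(k^2-1)^2$ for a tuning parameter $k$. Both losses can be made arbitrarily small, and every sample serves both tasks. One might therefore expect a better algorithm to remove them. Our results are as follows.

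1. **Above two derivatives, the benchmarks are incompatible.** For any $\beta>2$, either loss can be removed, but no algorithm removes both (Theorem 1). This covers the setting of Wu et al.

2. **The trade-off is that of sample splitting.** A uniformly valid CLT with $\lambda$ times the oracle variance leaves an effective optimization budget of only $(1-1/\lambda)T$. Search-then-evaluate is therefore optimal up to constants (Theorem 2).

3. **At exactly two continuous derivatives, the benchmarks are compatible.** We attain both without any modulus of continuity for the Hessian (Theorem 3). This holds even though no algorithm can guarantee an $o_p(T^{-1/2})$-optimal point at which to evaluate.

4. **With only a Lipschitz gradient, exact inference fails.** No algorithm guarantees a limit distribution at the scale $T^{-1/2}$, Gaussian or otherwise. No interval of that length is guaranteed to have a positive limiting coverage probability (Theorem 4).

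### 1.1. Connections to Literature

Optimal rates for the first task go back to Fabian (1967), Chen (1988) and Polyak and Tsybakov (1990). See Shamir (2013) and Zhang et al. (2026) for the dependence on dimension, and Hinder and Jiang (2026) for asymptotic lower bounds at fixed instances with gradient oracles. These results do not constrain an accompanying estimate of the value.

The closest work estimates the minimizer and the minimum together. Mokkadem and Pelletier (2007) observe that the tasks conflict when one particular recursion reuses the Kiefer–Wolfowitz samples. They obtain both optimal rates by adding evaluation samples, so their variance exceeds the oracle's when all samples are counted. Belitser et al. (2012) obtain both rates for $\beta>2$. Akhavan et al. (2020) obtain risk $O(T^{-1/2})$ for the value even with a Lipschitz gradient, and note that their optimization remainder is then as large as the main term. Lian et al. (2025) give an online method under three derivatives, with a CLT normalized by a smoothing constant. To our knowledge, it has not been asked whether the optimal rate and the oracle variance can hold together. The uncertainty principle of Cai et al. (2023) is different: it relates the intrinsic difficulties of the two targets under a nonadaptive design.

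Several of our tools are classical. Category arguments for statistical procedures appear in Putter and van Zwet (1996), and Pfanzagl (2000) studies obstructions to locally uniform limit laws. Analyticity of power functions is used by Linnik (1968). Hirano and Porter (2012) rule out regular estimation of nondifferentiable functionals, whereas the functional in our Theorem 4 is smooth but not analytic. Proposition 1(ii) is a version of Hájek's (1970) theorem. Our comparison of estimates across scales recalls Lepski (1990), although our algorithm never selects a scale.

**Organization.** Section 2 gives the setting and the algorithm. Section 3 states the results and Section 4 concludes. Proofs are in the Appendix.

## 2. Problem Setting and Algorithm

### 2.1. Problem setting

A query at $\theta\in\Theta=[0,1]^d$ returns
$$Y(\theta)=\mu(\theta)+\sigma(\theta)\epsilon_\theta,$$
where $\epsilon_\theta$ has mean zero and variance one. We write $\mu^*=\mu(\theta^*)$, and $|\cdot|$ for the Euclidean norm.

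For real $\beta\ge2$, let $C^\beta(\Theta)$ be the Banach space of $\lfloor\beta\rfloor$ times continuously differentiable functions with finite norm
$$\|f\|_\beta=\sum_{0\le j<\beta}\sup\|D^jf\|+[f]_\beta .$$
Here $[f]_\beta=\sup\|D^\beta f\|$ for integer $\beta$. Otherwise it is the Hölder seminorm of $D^{\lfloor\beta\rfloor}f$ with exponent $\beta-\lfloor\beta\rfloor$. Let $\mathcal F^\beta$ be the open subset of functions with an everywhere positive definite Hessian and an interior minimizer. Put
$$h_T=T^{-1/(2\beta)},\qquad r_T=T^{-(\beta-1)/(2\beta)}.$$

**Feasible actions.** An algorithm may be randomized and may depend on $T$. It chooses each query $\theta_i$ from the past and observes a fresh draw $y_i$ of $Y(\theta_i)$. After $T$ queries it reports $\hat\theta_T$ and $\hat\mu_T$.

**Benchmarks.** The two goals are
$$|\hat\theta_T-\theta^*|=O_p(r_T),\tag{O}$$
$$\sqrt T(\hat\mu_T-\mu^*)\xrightarrow{d}\mathcal N(0,\sigma^2(\theta^*)).\tag{I}$$

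### 2.2. The algorithm

Queries outside $\Theta$ are projected onto $\Theta$. This will occur with probability tending to zero.

**A search routine with budget $n$.** Let $\omega=1/\log n$ and $j_0=\lfloor\frac14\log_2n\rfloor$. In a pilot stage, sample each point of a grid of mesh $\omega^2$ a total of $\lceil n^{1/4}\rceil$ times. Let $\theta^{j_0}$ be the point with the smallest average. Estimate the Hessian there by second differences with step $\omega$ and the same replication. Call the result $\hat H$, replacing it by $I$ if it is not positive definite.

Fix weights $a_s$ with $\sum_{s=0}^{\lfloor\beta\rfloor}a_sP(s)=P'(0)$ for all polynomials $P$ of degree at most $\lfloor\beta\rfloor$. For $j=j_0,j_0+1,\dots$, while the budget allows, set
$$G^j_i=h_{2^j}^{-1}\sum_sa_s\,\bar y(\theta^j+sh_{2^j}e_i),\qquad \theta^{j+1}=\Pi(\theta^j-\hat H^{-1}G^j).$$
Each $\bar y$ averages $2^j$ fresh samples, and $\Pi$ projects onto the ball of radius $\omega$ about $\theta^{j_0}$. The routine returns $\hat H$ and the last iterate $\tilde\theta$.

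**Steering, for $\beta=2$.** After the search we use local coordinates $\theta=\tilde\theta+T^{-1/4}\hat H^{-1/2}u$ for all queries, past and future. Given a preliminary estimate $\tilde\mu$ of the value, put $z_i=\sqrt T(y_i-\tilde\mu)$ and
$$V_t(c)=\frac1T\sum_{i\le t}\Big(z_i-\frac12|u_i-c|^2\Big).$$
This statistic corrects each observation for its suboptimality, on the hypothesis that the minimizer is at $c$.

We estimate the minimizer by $\xi_k$, using differences at distance $R_k$. Larger $k$ means less noise. Beyond some unknown $k$, however, the quadratic approximation fails. The algorithm avoids choosing $k$ by collecting data that make the competing answers agree. If $c$ is wrong, the summands of $V_t(c)$ have large means of opposite signs at suitable distant points, so a few samples can steer $V_t(c)$ to a target. If $c$ is right, extra samples within the quadratic region do no harm.

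**Algorithm 1.** Let $R_k=64^{20^k}$. For large $T$, let $N$ be the largest integer with $64(N+1)R_N\le T^{1/8}$.

1. *Search.* Run the routine with $n=\lfloor T/4\rfloor$. Let $\tilde\mu$ be the average of $\lfloor T/4\rfloor$ further samples at $\tilde\theta$.

2. *Survey.* For each $K=64^j\le T^{1/8}$ with $j\ge1$, and each $v\in\{\pm Ke_1,\dots,\pm Ke_d\}$:
   - Let $\hat g(v)$ be the average of $z$ over $\lceil TK^{-13/6}/d\rceil$ samples at $v$, with tolerance $w(v)=K^{7/6}$.
   - If $|\hat g(v)-K^2/2|\le2K^{4/3}$, recompute $\hat g(v)$ from a second batch of $\lceil TK^{-3/2}/d\rceil$ samples, and reset $w(v)=K^{5/6}$.

3. *Plan.* Let $\xi_k$ be the projection onto $\{|u|\le k\}$ of the vector with coordinates $(\hat g(-R_ke_i)-\hat g(R_ke_i))/(2R_k)$. Set $c_{N+1}=0$. For $k=N,\dots,1$, let $K_k$ be the least power of $64$ that is at least $R_k(1+|c_{k+1}|)$, and put
$$\delta_k=|c_{k+1}-\xi_k|,\qquad B_k=4^k\delta_k(R_{k-1}^2+\delta_k).$$
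Call $k$ *active* if there are survey points $v_k^\pm$ of norm $K_k$ with
$$\pm\Big(\hat g(v_k^\pm)-\tfrac12|v_k^\pm-c_{k+1}|^2\Big)\ge B_k+w(v_k^\pm).$$
If $k$ is active, set $c_k=\xi_k$ and $n_k=\lceil4^{-k}T\rceil$. Otherwise set $c_k=c_{k+1}$ and $n_k=0$.

4. *Fill.* Sample at $\tilde\theta$ until time $t_1=T-\sum_kn_k$. Put $t_{k+1}=t_k+n_k$.

5. *Steer.* For $k=1,\dots,N$ and $t_k\le t<t_{k+1}$, take sample $t+1$ at $v_k^+$ if $V_t(c_{k+1})\le V_{t_k}(c_k)$, and at $v_k^-$ otherwise.

6. *Output* $\hat\theta_T=\tilde\theta$ and
$$\hat\mu_T=\tilde\mu+\frac{V_T(0)}{\sqrt T}=\frac1T\sum_{i=1}^T\Big(y_i-\frac12(\theta_i-\tilde\theta)^\top\hat H(\theta_i-\tilde\theta)\Big).$$

Steps 1, 2 and 5 use at most $(\frac12+\frac1{200}+\frac13+o(1))T$ samples, so Step 4 is feasible.

### 2.3. The limits of search-then-evaluate

Search-then-evaluate runs the routine with budget $n$ and averages the remaining samples at $\tilde\theta$. By Lemma 1 below, its conditional bias is $O_p(r_n^2)$. For $\beta>2$ and $n\ge T/\log T$, this is $o_p(T^{-1/2})$.

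Taking $n=\lfloor\delta T\rfloor$ therefore gives (O) and a CLT with variance $\sigma^2(\theta^*)/(1-\delta)$. Letting $n/T\to0$ slowly gives (I), and misses (O) by an arbitrarily slowly growing factor.

For $\beta=2$, Proposition 1(i) shows that no search routine guarantees a negligible bias. This is why Algorithm 1 needs a different mechanism.

## 3. Theory

The positive results use Assumption 1. The negative results already hold in the special case of Assumption 2.

**Assumption 1.** The function $\sigma$ is continuous, and $\sup_\theta\mathbb E|\epsilon_\theta|^{2+a}<\infty$ for some $a>0$.

**Assumption 2.** $\sigma\equiv1$ and $\epsilon_\theta\sim\mathcal N(0,1)$.

A set is *meager* if it is a countable union of nowhere dense sets. By Baire's theorem, its complement is dense in each of our function classes. A *regular ball* is an open $C^\beta$-ball in $\mathcal F^\beta$ whose Hessians are uniformly positive definite and whose minimizers stay away from $\partial\Theta$. Every sufficiently small ball about a point of $\mathcal F^\beta$ is regular. Laws are compared in the bounded Lipschitz metric.

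We first record the properties of the search routine and confirm that neither benchmark can be improved.

**Lemma 1.** Under Assumption 1, for $\mu\in\mathcal F^\beta$, the routine satisfies $\hat H\xrightarrow{p}\nabla^2\mu(\theta^*)$ and $|\tilde\theta-\theta^*|=O_p(r_n)$. For $\beta>2$ this holds uniformly on regular balls. For $\beta=2$, its queries also satisfy
$$\sum_i|\theta_i-\theta^*|^2=O_p(\sqrt n),\qquad \sum_i\Big|\mu(\theta_i)-\mu^*-\tfrac12(\theta_i-\theta^*)^\top\hat H(\theta_i-\theta^*)\Big|=o_p(\sqrt n).$$

**Proposition 1.** Under Assumption 2, fix $\beta\ge2$ and any algorithm. For all $\mu$ outside a meager subset of $\mathcal F^\beta$:

(i) $|\hat\theta_T-\theta^*|$ is not $o_p(r_T)$;

(ii) if $\sqrt T(\hat\mu_T-\mu^*)\xrightarrow{d}\mathcal N(0,\lambda)$, then $\lambda\ge1$.

**Theorem 1.** Under Assumption 2, fix $\beta>2$ and any algorithm. The set of $\mu\in\mathcal F^\beta$ at which both (O) and (I) hold is meager.

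**Remark 1.** No uniformity is assumed: every algorithm fails at some fixed objective. The exceptional set cannot be dropped, because an algorithm tuned to greater smoothness meets both benchmarks on the smoother functions.

The next theorem quantifies the conflict.

**Theorem 2.** Under Assumption 2, let $\beta>2$ and let $\mathcal B$ be a regular ball. There are constants $c,C>0$, depending only on $\mathcal B$, with the following properties.

(i) Suppose $\sqrt T(\hat\mu_T-\mu^*)\xrightarrow{d}\mathcal N(0,\lambda)$ uniformly on $\mathcal B$, where $\lambda\ge1$. For every $\mu\in\mathcal B$ and $\varepsilon>0$, with probability tending to one, at least $(1/\lambda-\varepsilon)T$ queries lie within $\varepsilon h_T$ of $\theta^*$. Moreover, for every $\delta\in(0,1]$ with $\delta\ge1-1/\lambda$,
$$\liminf_{T\to\infty}\sup_{\mu\in\mathcal B}P_\mu\big(|\hat\theta_T-\theta^*|>c\,r_{\delta T}\big)\ge\tfrac38.$$

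(ii) For $\lambda>1$ and $\delta=1-1/\lambda$, search-then-evaluate has this uniform CLT and satisfies
$$\limsup_{T\to\infty}\sup_{\mu\in\mathcal B}P_\mu\big(|\hat\theta_T-\theta^*|>C\,r_{\delta T}\big)\le\tfrac1{10}.$$

**Remark 2.** With three derivatives, the best optimization error compatible with a uniform CLT of variance $\lambda>1$ thus has order $((1-1/\lambda)T)^{-1/3}$. Reusing samples across the tasks can improve only the constant.

At $\beta=2$ the conflict disappears.

**Theorem 3.** Under Assumption 1, for every $\mu\in\mathcal F^2$, Algorithm 1 satisfies
$$|\hat\theta_T-\theta^*|=O_p(T^{-1/4}),\qquad \sqrt T(\hat\mu_T-\mu^*)\xrightarrow{d}\mathcal N(0,\sigma^2(\theta^*)).$$

**Remark 3.** The sample variance of the observations defining $\tilde\mu$ is consistent. The usual normal interval is therefore asymptotically exact when $\sigma(\theta^*)>0$. Algorithm 1 is an attainability result, and its constants are far too large for practical budgets.

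Finally, fix any $\kappa\in(0,1)$. Let $\mathcal L$ consist of the continuous $\mu$ with an interior minimizer for which $\mu-\frac{1-\kappa}2|\theta|^2$ and $\frac{1+\kappa}2|\theta|^2-\mu$ are convex. These functions are strongly convex with a Lipschitz gradient. We give $\mathcal L$ the supremum norm, under which it is an open subset of a complete space.

**Theorem 4.** Under Assumption 2, fix any algorithm that reports an estimate $\hat\mu_T$ and an interval $C_T$. The following subsets of $\mathcal L$ are meager:

(i) the set of $\mu$ at which $C_T$ has length $O_p(T^{-1/2})$ and $P_\mu(\mu^*\in C_T)$ converges to a positive limit;

(ii) the set of $\mu$ at which $\sqrt T(\hat\mu_T-\mu^*)$ converges in distribution.

**Remark 4.** Part (i) covers studentized, bootstrap and batch-means intervals, but does not exclude conservative intervals whose coverage oscillates. The proof also shows that $\mathcal F^2\cap\mathcal L$ is dense in $\mathcal L$. Hence no algorithm can have the CLT of Theorem 3 uniformly on that set.

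## 4. Conclusion

Whether optimization and inference can both be optimal depends on the smoothness assumed. Above two derivatives, the tasks compete for samples, and sample splitting has the best uniformly valid trade-off up to constants. At two continuous derivatives, steering attains both benchmarks. With only a Lipschitz gradient, asymptotically exact inference at the scale $T^{-1/2}$ cannot be guaranteed.

## References

- Akhavan A, Pontil M, Tsybakov AB (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS* 33.
- Belitser E, Ghosal S, van Zanten H (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.* 40:2850–2876.
- Cai TT, Chen R, Zhu Y (2023). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164.
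- Chen H (1988). Lower rate of convergence for locating a maximum of a function. *Ann. Statist.* 16:1330–1334.
- Fabian V (1967). Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* 38:191–200.
- Hájek J (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* 14:323–330.
- Hinder O, Jiang Y (2026). Asymptotic lower bounds for continuous optimization. arXiv:2609.34303.
- Hirano K, Porter JR (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80:1769–1790.
- Lepski OV (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35:454–466.
- Lian T, Hu JQ, Wu Y, Zheng Z (2025). Black-box optimization with simultaneous statistical inference for optimal performance. arXiv:2501.07795.
- Linnik YV (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.
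- Mokkadem A, Pelletier M (2007). A companion for the Kiefer–Wolfowitz–Blum stochastic approximation algorithm. *Ann. Statist.* 35:1749–1772.
- Pfanzagl J (2000). On local uniformity for estimators and confidence limits. *J. Statist. Plann. Inference* 84:27–53.
- Polyak BT, Tsybakov AB (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* 26:126–133.
- Putter H, van Zwet WR (1996). Resampling: consistency of substitution estimators. *Ann. Statist.* 24:2297–2318.
- Shamir O (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Wu Y, Zheng Z, Wang Y, Zhang G, Zhang Z, Wang C (2022). Joint optimization and statistical inference for zero-th order simulation optimization. arXiv:2210.06737.
- Zhang H, Wu W, Zhang C, Li Y, Zheng C, Fang C, Li H, Lin Z (2026). Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.

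## Appendix

### Proofs of the positive results

**Proof of Lemma 1.** The pilot uses $o(\sqrt n)$ samples. By Chebyshev's inequality and a union bound, with probability tending to one all its averages are within $\omega^4$ of their means. On this event $\mu(\theta^{j_0})-\mu^*=O(\omega^4)$, so $|\theta^{j_0}-\theta^*|=O(\omega^2)$ and $\hat H\to\nabla^2\mu(\theta^*)$. For large $n$, the projection ball then contains $\theta^*$, and $\|I-\hat H^{-1}\nabla^2\mu\|\le\frac12$ on that ball.

Condition on such a pilot. The bias of $G^j$ is $O(h_{2^j}^{\beta-1})$ and its standard deviation is $O(2^{-j/2}/h_{2^j})$. Both are $O(r_{2^j})$. The root mean square error $E_j$ of $\theta^j$ therefore satisfies $E_{j+1}\le E_j/2+Cr_{2^j}$. Since $r_{2^{j+1}}\ge r_{2^j}/\sqrt2$, induction gives
$$E_j\le2^{j_0-j}+5Cr_{2^j}.$$
At the last step $2^j\asymp n$, so $E_j=O(r_n)$. For $\beta>2$, all these estimates are uniform on a regular ball.

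For $\beta=2$, the post-pilot part of $\sum_i|\theta_i-\theta^*|^2$ has conditional expectation $O\big(\sum_j2^j(E_j^2+2^{-j/2})\big)=O(\sqrt n)$. These queries lie within $O(\omega)$ of $\theta^*$. Continuity of the Hessian and consistency of $\hat H$ give the last claim. ∎

**Proof of Theorem 3.** Lemma 1 gives the rate. For the CLT, let $x$ be the local coordinate of $\theta^*$ and put $m=\sqrt T(\mu^*-\tilde\mu)$. Both are $O_p(1)$. Write
$$g(u):=\sqrt T\big(\mu(\tilde\theta+T^{-1/4}\hat H^{-1/2}u)-\tilde\mu\big)=m+\tfrac12|u-x|^2+\Delta(u).$$
By Lemma 1 and continuity of the Hessian, $|\Delta(u)|\le\eta_T|u-x|^2$ for $|u|\le T^{1/8}$, where $\eta_T\xrightarrow{p}0$. Define
$$\rho_c(u)=g(u)-\tfrac12|u-c|^2=m+\Big\langle c-x,\,u-\frac{c+x}2\Big\rangle+\Delta(u).\tag{1}$$
With the martingale $M_t=T^{-1/2}\sum_{i\le t}(y_i-\mu(\theta_i))$, we have the identity
$$V_t(c)=M_t+\frac1T\sum_{i\le t}\rho_c(u_i).\tag{2}$$
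Put $U_t=T^{-1}\sum_{i\le t}|u_i|$. Lemma 1 and the survey batch sizes give $U_{t_1}=O_p(1)$.

Fix a large integer $L$, and set $R=R_L$ and $\tau=R^{-1/7}$. We take $T$ large given $L$, so that $N\ge L$. Let $\mathcal E$ be the event that

- $|x|$, $|m|$ and $U_{t_1}$ are at most $L$;
- the ball $|u|\le T^{1/8}$ maps into $\Theta$, and $\eta_T\le R^{-10}$;
- every survey batch with $K\ge R$ has its average within its own tolerance of $g(v)$.

By Chebyshev's inequality, a batch violates the last condition with probability $O(K^{-1/6})$. Hence $\lim_L\liminf_TP(\mathcal E)=1$. Steps 1–3 take place on $\mathcal E$.

We first note that
$$k\ge L\ \text{ and }\ |c_k|\le k+1\quad\Longrightarrow\quad U_{t_k}+k+1\le R_{k-1}^2.\tag{3}$$
Indeed, each $c_j$ with $j\le k$ equals $c_k$ or some $\xi_i$ with $i<k$. Thus $K_j\le64(k+2)R_{k-1}$ for $j<k$, and $U_{t_k}\le L+64(k+2)R_{k-1}$.

*Step 1: $|c_L-x|\le\tau$.* At a survey point with $R\le K\le R^3$, we have $|\Delta(v)|\le1$. By (1), $|\rho_0(v)|\le K^{4/3}$. The second batch is therefore taken, and $w(v)=K^{5/6}$. In particular,
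$$|\xi_L-x|\le\sqrt d\,(R^{5/6}+1)/R\le\tau.$$
It remains to show that $L$ is active whenever $\ell:=|c_{L+1}-x|>\tau$. In that case $K=K_L$ satisfies
$$R\max(1,\ell/L)\le K\le64R(1+L+\ell)\le R^2\ell.$$
Choose opposite survey points $v^\pm$ of norm $K$ along a largest coordinate of $c_{L+1}-x$. By (1),
$$\pm\rho_{c_{L+1}}(v^\pm)\ge K\ell/\sqrt d-L-\ell(L+\ell)-4R^{-10}K^2.$$
After division by $K\ell$, the three subtracted terms are at most $LR^{-6/7}$, $2L/R$ and $4R^{-8}$. Since $\delta_L\le2\ell$ and $R_{L-1}^2=R^{1/10}$,
$$B_L/(K\ell)\le2\cdot4^L(R^{1/10}+2L)/R.$$
If $K\le R^3$, then $w(v^\pm)/(K\ell)\le R^{-1/42}$. If $K>R^3$, then $\ell\ge K^{1/3}$, so $w(v^\pm)/(K\ell)\le R^{-1/2}$. All these bounds vanish as $L\to\infty$. For large $L$ we obtain $\pm\rho_{c_{L+1}}(v^\pm)\ge B_L+2w(v^\pm)$, so $L$ is active.

*Step 2: $V_{t_L}(c_L)$ is accurate.* By Step 1 and (1)–(3),
$$|V_{t_L}(c_L)-m-M_{t_L}|\le3L4^{-L}+\tau R^{1/10}+\frac1T\sum_{i\le t_L}|\Delta(u_i)|.\tag{4}$$
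We split the last term into four parts.

- The queries of the search routine contribute $o_p(1)$, by Lemma 1.
- The other queries with $|u_i|\le R$ contribute at most $4R^{-8}$. These include all steering queries up to time $t_L$.
- First survey batches with $K>R$ contribute $O(\sum_{K>R}K^{-13/6}K^2)=O(R^{-1/6})$.
- A second batch with $K>R$ is taken only if $|\rho_0(v)|\le3K^{4/3}$. By (1), this implies $|\Delta(v)|\le4K^{4/3}$. These batches contribute $O(\sum_{K>R}K^{-3/2}K^{4/3})=O(R^{-1/6})$.

Thus (4) is at most $\varepsilon_L+o_p(1)$ for constants $\varepsilon_L\to0$.

*Step 3: steering preserves the answer.* Put $W_k=\max_{t_k\le t\le t_{k+1}}|M_t-M_{t_k}|$. We claim that for $L\le k\le N$,
$$|V_{t_{k+1}}(c_{k+1})-V_{t_k}(c_k)|\le2W_k+T^{-3/4}.\tag{5}$$
For inactive $k$ the left side is zero. For active $k$, let $D_t=V_t(c_{k+1})-V_{t_k}(c_k)$. By (3),
$$|D_{t_k}|=\Big|\frac1T\sum_{i\le t_k}\Big\langle c_{k+1}-c_k,\,u_i-\frac{c_k+c_{k+1}}2\Big\rangle\Big|\le\delta_k(U_{t_k}+k+\delta_k)\le4^{-k}B_k.$$
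On $\mathcal E$, activity and (1) give $B_k\le\pm\rho_{c_{k+1}}(v_k^\pm)\le T^{1/4}$. So each step adds to $D_t$ an increment of $M_t$ and a drift of size between $B_k/T$ and $T^{-3/4}$. The drift is upward when $D_t\le0$ and downward otherwise.

If $D_t$ stays in one of $(-\infty,0]$ and $(0,\infty)$ throughout, the total drift is at least $|D_{t_k}|$ in size. Then $|D_{t_{k+1}}|\le W_k$. Otherwise, consider the last time at which $D_t$ is on the opposite side from $D_{t_{k+1}}$. From that time on, only the first drift points toward the final side. This proves (5).

*Step 4: conclusion.* The $t_k$ are determined at the end of the survey, so they are stopping times. Doob's inequality gives $\mathbb EW_k\le C2^{-k}$. Since $t_{N+1}=T$ and $c_{N+1}=0$, summing (5) and using Step 2 gives, on $\mathcal E$,
$$|V_T(0)-m-M_T|\le\varepsilon_L+o_p(1)+NT^{-3/4}+3\sum_{k=L}^NW_k.$$
Let $T\to\infty$ and then $L\to\infty$. We obtain
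$$\sqrt T(\hat\mu_T-\mu^*)=V_T(0)-m=M_T+o_p(1).$$
All queries after the pilot are uniformly within $o_p(1)$ of $\theta^*$. The conditional variance $T^{-1}\sum_i\sigma^2(\theta_i)$ therefore converges in probability to $\sigma^2(\theta^*)$. Assumption 1 gives the Lyapunov condition, and the martingale CLT applies. ∎

### Tools for the negative results

Assume Assumption 2. An algorithm can be run on any bounded measurable mean function. With $\epsilon_i=y_i-\mu(\theta_i)$,
$$\frac{dP_{\mu+f}}{dP_\mu}=\exp\Big(\sum_if(\theta_i)\epsilon_i-\frac12\sum_if(\theta_i)^2\Big).$$
We use three consequences.

**(G1)** $\mathrm{KL}(P_\mu,P_{\mu+f})=\frac12\mathbb E_\mu\sum_if(\theta_i)^2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then shows that for fixed $T$ the law $P_\mu$ is continuous in $\mu$ in total variation.

**(G2)** If $\sqrt T\|f\|_\infty$ stays bounded, so does the second moment of the likelihood ratio. Events whose $P_\mu$-probability vanishes then have vanishing $P_{\mu+f}$-probability.

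**(G3)** For any event $A$, the map $(s,t)\mapsto P_{\mu+(sf_1+tf_2)/\sqrt T}(A)$ extends to an entire function bounded in modulus by $\exp\{\frac12(|s|\|f_1\|_\infty+|t|\|f_2\|_\infty)^2\}$. Indeed, for complex $f$ the modulus of the likelihood ratio is the ratio for $\operatorname{Re}f$ times $\exp\{\frac12\sum_i(\operatorname{Im}f(\theta_i))^2\}$.

The next lemma is the classical Baire–Osgood argument.

**Lemma 2.** Let $f_T$ be a sequence of maps on a metric space.

(a) Suppose the $f_T$ are continuous with values in a metric space. For $\mu$ outside a meager set, $f_T(\mu)\to f$ implies
$$\lim_{\eta\downarrow0}\limsup_{T\to\infty}\sup_{\mathrm{dist}(\mu',\mu)<\eta}\mathrm{dist}(f_T(\mu'),f)=0.$$

(b) Suppose the $f_T$ are real and lower semicontinuous, and fix $a$. For $\mu$ outside a meager set, $\limsup_Tf_T(\mu)<a$ implies that $f_T\le a$ on a fixed neighborhood of $\mu$ for all large $T$.

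*Proof.* The boundary of a closed set is nowhere dense. For (a), remove the boundaries of the closed sets
$$\{\mu:\mathrm{dist}(f_T(\mu),f_n(\mu))\le1/k\text{ for all }T\ge n\},\qquad k,n\in\mathbb N.$$
For each $k$, a remaining point of convergence is interior to one of these sets. Continuity of $f_n$ gives $\mathrm{dist}(f_T(\mu'),f)\le3/k$ near that point for all $T\ge n$. For (b), remove the boundaries of the closed sets $\{f_T\le a\text{ for all }T\ge n\}$. ∎

Given $\mu\in\mathcal F^\beta$ and a smooth compactly supported $\phi$, we now write
$$u=(\theta-\theta^*)/h_T,\qquad \mu^\phi(\theta)=\mu(\theta)+T^{-1/2}\phi(u),\qquad X_T=\sqrt T(\hat\mu_T-\mu^*),$$
where $\theta^*$ and $\mu^*$ refer to the unperturbed $\mu$. By scaling, $\limsup_T\|\mu^\phi-\mu\|_\beta\le[\phi]_\beta$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$. Define
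$$\phi_K(u)=|u|^2\chi(u/K),\qquad \psi_{b,K}(u)=b\langle e_1,u\rangle\chi(u/K).$$
Then
$$[\phi_K]_\beta=O(K^{2-\beta}),\qquad[\psi_{b,K}]_\beta=O(bK^{1-\beta}).\tag{6}$$
Adding $\phi_K$ changes neither the minimizer nor the minimum. Adding $\psi_{b,K}$ creates the gradient $br_Te_1$ at $\theta^*$. It therefore moves the minimizer by at least $br_T/\Lambda$, where $\Lambda$ bounds the Hessians on the neighborhood of $\mu$ under consideration.

### Proofs of the negative results

**Proof of Proposition 1.** Apply Lemma 2(a) to the law of the normalized error $\sqrt T(\hat\mu_T-\mu^*)$. Apply Lemma 2(b), with $a=\frac14$, to $P_\mu(|\hat\theta_T-\theta^*|>Rr_T)$ for each $R\in\mathbb N$. The required continuity and semicontinuity follow from (G1). Fix $\mu$ outside all the resulting meager sets.

(i) Suppose $|\hat\theta_T-\theta^*|=o_p(r_T)$ at $\mu$. For large $T$, the error then exceeds $r_T$ with probability at most $\frac14$ throughout a neighborhood of $\mu$. Let $\psi=\psi_{3\Lambda,K}$, with $K$ so large that $\mu^\psi$ eventually lies in this neighborhood. By (G2), under $\mu^\psi$ the recommendation is still within $r_T$ of $\theta^*$ with probability tending to one. But the minimizer has moved by at least $3r_T$, a contradiction.

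(ii) Let $S_T=T^{-1/2}\sum_i(y_i-\mu(\theta_i))$, which is standard normal under $\mu$. Let $(X,S)$ be any subsequential weak limit of $(X_T,S_T)$. Under $\mu+t/\sqrt T$, Lemma 2(a) gives $X_T\xrightarrow{d}\mathcal N(t,\lambda)$. The likelihood ratios $e^{tS_T-t^2/2}$ are uniformly integrable, so $X$ has law $\mathcal N(t,\lambda)$ after tilting by $e^{tS-t^2/2}$. Hence $\mathbb E[Xe^{tS-t^2/2}]=t$. Differentiating at zero gives $\mathbb E[XS]=1$, and so
$$\mathbb E(X-S)^2=\lambda-1.\tag{7}$$
Thus $\lambda\ge1$. ∎

**Proof of Theorem 1.** Fix $\mu$ outside the same meager sets, and suppose that (O) and (I) hold at $\mu$. By (7), $X_T-S_T\xrightarrow{p}0$ under $\mu$. By (G2), this also holds under $\mu^{\phi_K}$ for each fixed $K$.

*Step 1: efficiency forces the queries to concentrate.* Under $\mu^{\phi_K}$,
$$S_T=Z_T+A_T,\qquad Z_T\sim\mathcal N(0,1),\qquad A_T=\frac1T\sum_i\phi_K(u_i)\ge0.$$
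The minimum is unchanged, so $X_T$ is still the normalized error. Because $\beta>2$, (6) gives $[\phi_K]_\beta\to0$ as $K\to\infty$. Lemma 2(a) now yields
$$\lim_{K\to\infty}\limsup_{T\to\infty}\mathbb E_{\mu^{\phi_K}}\big[\arctan(Z_T+A_T)-\arctan Z_T\big]=0.$$
The integrand is nonnegative, and is bounded away from zero on $\{A_T>\varepsilon,\ |Z_T|\le M\}$. Since $M$ is arbitrary,
$$\lim_{K\to\infty}\limsup_{T\to\infty}P_{\mu^{\phi_K}}(A_T>\varepsilon)=0\quad\text{for every }\varepsilon>0.\tag{8}$$

*Step 2: concentrated queries cannot locate the minimizer.* By (O) and Lemma 2(b), there are $R,\eta>0$ such that, for large $T$, the optimization error exceeds $Rr_T$ with probability at most $\frac14$ throughout the $\eta$-ball about $\mu$.

Let $b=3R\Lambda$, and choose $K_0$ so that $\psi=\psi_{b,K_0}$ has $[\psi]_\beta<\eta/3$. For large $K$ and then large $T$, both $\mu^{\phi_K}$ and $\mu^{\phi_K+\psi}$ lie in the ball. Their minimizers are at least $3Rr_T$ apart. Their data laws must therefore be at total variation distance at least $\frac12$.

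For $K\ge2K_0$, however, $\psi^2\le b^2\min(\phi_K,4K_0^2)$. By (G1), the divergence between the two laws is at most
$$\tfrac12b^2\,\mathbb E_{\mu^{\phi_K}}\min(A_T,4K_0^2).$$
By (8), this vanishes as $T\to\infty$ and then $K\to\infty$, contradicting Pinsker's inequality. ∎

**Proof of Theorem 2.** Part (ii) follows from the uniform statement of Lemma 1, as in Section 2.3, using $T-\lfloor\delta T\rfloor$ evaluation samples.

For (i), fix $\mu\in\mathcal B$ and let $\phi(u)=\chi(2u/\varepsilon)$. For small $|t|$ and large $T$, the function $\mu^{t\phi}$ lies in $\mathcal B$ and has minimum $\mu^*+t/\sqrt T$. Hence, with $Z$ standard normal,
$$P_{\mu^{t\phi}}(|X_T|\le M)\to P(|t+\sqrt\lambda Z|\le M).$$
By (G3), Montel's theorem and the identity theorem, this convergence extends to every real $t$.

The likelihood ratio is $e^{tS-t^2J/2}$, where $S=T^{-1/2}\sum_i\phi(u_i)\epsilon_i$ and $J=T^{-1}\sum_i\phi(u_i)^2$. For $q<1/\lambda$ and $t>M$, a change of measure gives
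$$\limsup_TP_\mu(|X_T|\le M,\ |S|\le M,\ J\le q)\le\exp\Big\{tM+\frac{qt^2}2-\frac{(t-M)^2}{2\lambda}\Big\}.$$
The right side vanishes as $t\to\infty$. Since $X_T$ and $S$ are tight, $P_\mu(J\le q)\to0$. The fraction of queries with $|u_i|\le\varepsilon$ is at least $J$, which proves the first claim.

Now let $\mu$ be the center of $\mathcal B$. Take $K=\delta^{-1/(2\beta)}$, $b=aK^{\beta-1}$ and $\psi=\psi_{b,K}$. By (6), we can choose $a\in(0,\frac14]$, depending only on $\mathcal B$, so that eventually $\mu^\psi\in\mathcal B$.

We have $\psi^2\le4a^2/\delta$ everywhere, and $\psi^2\le b^2\varepsilon^2$ for $|u|\le\varepsilon$. Applying the first claim and letting $\varepsilon\downarrow0$ gives
$$\limsup_T\mathrm{KL}(P_\mu,P_{\mu^\psi})\le2a^2\le\tfrac18.$$
The total variation distance is thus at most $\frac14+o(1)$, while the minimizers are at least $ar_{\delta T}/\Lambda$ apart. With $c=a/(3\Lambda)$, one of the two error probabilities is at least $\frac38-o(1)$. ∎

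**Proof of Theorem 4.** Part (ii) follows from (i). Take $C_T=[\hat\mu_T-E/\sqrt T,\ \hat\mu_T+E/\sqrt T]$ with $E$ an independent standard exponential variable. Its coverage is $\mathbb Ee^{-\sqrt T|\hat\mu_T-\mu^*|}$, which has a positive limit whenever the normalized error converges in law. We prove (i).

*Step 1: a dense set of objectives.* Call $\mu=\frac12|\theta|^2+f\in\mathcal L$ *standard* if $f$ is smooth, $\sup\|\nabla^2f\|<\kappa$ and $\nabla^2f(\theta^*)=0$. We claim that standard functions are dense.

Composing $f$ with a slight contraction toward the center of $\Theta$ and mollifying gives the first two properties. For the third, let $A=\nabla^2f(\theta^*)$ and $z=\theta-\theta^*$, and subtract
$$\tfrac12z^\top Az\;\zeta(\log|z|/\log r).$$
Here $\zeta$ is smooth with values in $[0,1]$, zero on $(-\infty,1]$ and one on $[2,\infty)$. This changes $f$ only on $|z|\le r$, where its Hessian becomes $(1-\zeta)A+o(1)$ as $r\downarrow0$. The minimizer is unchanged, and the new Hessian of $f$ there is zero.

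*Step 2: a minimum that is not analytic.* Let $f_0(s)=e^{1/s}$ for $s<0$ and $f_0(s)=0$ otherwise. Put
$$\psi(u)=\big(\langle e_1,u\rangle+f_0(\langle e_1,u\rangle)\big)\chi(u),\qquad m(t)=\min_u\big\{\tfrac12|u|^2+t\psi(u)\big\}.$$
Choose $t_0>0$ with $t_0\sup\|\nabla^2\psi\|\le\kappa/2$ and $t_0\sup|\nabla\psi|<1$. For $0<t\le t_0$, the minimizer lies in the unit ball. There the objective equals $\frac12|u+te_1|^2+tf_0(\langle e_1,u\rangle)-t^2/2$. Therefore
$$0<\varrho(t):=m(t)+t^2/2\le te^{-1/t}.$$

Any entire $G$ with $G(\varrho(t),t)=0$ for all $t\in(0,t_0]$ vanishes identically. Otherwise write $G(r,t)=r^kG_1(r,t)$ with $G_1(0,\cdot)\not\equiv0$. Since $\varrho(t)>0$, we have $G_1(\varrho(t),t)=0$, and so $G_1(0,t)=O(e^{-1/t})$ as $t\downarrow0$. All Taylor coefficients of $G_1(0,\cdot)$ then vanish, a contradiction.

*Step 3: local uniformity.* Let $\mathcal A$ be the set of real atoms of the endpoints of the intervals $C_T$. It is countable. It does not depend on $\mu$, since the laws $P_\mu$ are mutually absolutely continuous.

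The set $\mathcal L'=\{\mu\in\mathcal L:\mu^*\notin\mathcal A\}$ has meager complement, and the coverage probability is continuous on it. Apply Lemma 2(a) to the coverage on $\mathcal L'$. Apply Lemma 2(b) to $P_\mu(\sqrt T\,\mathrm{length}(C_T)\ge R)$ for all $R\in\mathbb N$ and rational $a$.

Suppose that at some $\mu\in\mathcal L'$ outside these meager sets, the length is $O_p(T^{-1/2})$ and the coverage tends to $\gamma>0$. Then there is $R$ such that
$$P_{\mu'}\big(\sqrt T\,\mathrm{length}(C_T)\ge R\big)\le\gamma/2\tag{9}$$
for all $\mu'$ near $\mu$ and all large $T$.

*Step 4: the interval covers too many values.* Choose standard $\mu_n\to\mu$ with minimizers $\theta_n^*$, and put
$$\mu_{n,t}(\theta)=\mu_n(\theta)+tT_n^{-1/2}\psi\big(T_n^{1/4}(\theta-\theta_n^*)\big).$$
Since $\nabla^2\mu_n(\theta_n^*)=I$, we can let $T_n\to\infty$ so fast that, for all $0\le t\le t_0$,
$$\mu_{n,t}\in\mathcal L\quad\text{and}\quad m_n(t):=\sqrt{T_n}\,(\mu_{n,t}^*-\mu_n^*)\to m(t).$$
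Adding a vanishing constant to $\mu_n$ ensures that none of the numbers $a_{n,j}=\mu_n^*+jR/\sqrt{T_n}$, $j\in\mathbb N$, belongs to $\mathcal A$.

Fix $j$. Let $F_n(s,t)$ be the probability that $a_{n,j}\in C_{T_n}$ under the objective $\mu_{n,t}+s/\sqrt{T_n}$. At $s=jR-m_n(t)$, this objective has minimum exactly $a_{n,j}$, belongs to $\mathcal L'$ and tends to $\mu$. Hence
$$F_n(jR-m_n(t),t)\to\gamma.$$
By (G3) and Montel's theorem, every subsequence of $(F_n)$ has a further subsequence converging locally uniformly to an entire function $F$. Step 2, applied to $G(r,t)=F(jR+t^2/2-r,t)-\gamma$, gives $F\equiv\gamma$. Evaluating at $(0,0)$,
$$P_{\mu_n}(a_{n,j}\in C_{T_n})\to\gamma\qquad\text{for every }j.$$
An interval shorter than $R/\sqrt{T_n}$ contains at most one $a_{n,j}$. Summing over $j=1,\dots,J$ and using (9) gives $J\gamma\le1+J\gamma/2$. This is false for $J>2/\gamma$. ∎
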